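# Fitting the Noise Calibrates FSP-Laplace: A Guarantee for Shallow Rectified-Power Networks and Its Failure with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

FSP-Laplace trains a neural network under a Gaussian process (GP) prior and reads error bars off the Jacobian at the trained weights. Its objective involves only the fitted function, so nothing in training asks these error bars to be right. We prove that, for a class of shallow networks, label noise forces them to be.

We consider a Gaussian likelihood, a Matérn-type prior with its exact RKHS norm, inputs that fill a convex domain, and independent labels with bounded densities. Take any network with polynomially bounded weights and one hidden layer of ReLU$^k$ units, or smooth versions of them, where $k$ is at least the Sobolev order of the RKHS. If its excess training objective is below the effective dimension by a polylogarithmic factor, then its FSP-Laplace posterior matches the exact GP posterior with vanishing relative Wasserstein error. The bound holds for all widths and weights at once, and hence for every optimizer. For well-specified data it gives asymptotically valid intervals, on average over inputs, at a width that is optimal up to logarithms. For tanh networks we prove the weaker statement that the trained features can represent the GP posterior.

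Depth breaks the guarantee. In input dimension $d\ge2$, with $k\ge d$ in addition, it fails for three hidden layers. For certain deep narrow architectures, every minimizer has an accurate mean and a vanishing fraction of the correct variance.

## 1 Introduction

The linearized Laplace approximation attaches uncertainty to a trained neural network by using its Jacobian as the feature map of a Bayesian linear model [1, 2]. Cinquin et al. [3] combined this construction with GP priors. Their method, FSP-Laplace, trains the network with the norm of the prior's reproducing kernel Hilbert space (RKHS) as a penalty, and then restricts the prior to the span of the Jacobian. In their experiments the result often resembles the GP posterior. Their theory concerns the mode and does not say whether the covariance is correct.

**The need for guarantees after feature learning.** There is reason to doubt that it is. Restricting a GP to finitely many features can only remove variance, and the features were chosen to fit the labels. Two networks can compute almost the same function while their Jacobians span very different spaces, and the objective cannot tell them apart. Arguments for fixed or random features do not apply, because trained features depend on the labels.

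We show that a low objective value can nevertheless certify the whole posterior. The GP posterior mean contains a smoothed copy of the label noise, and a network with a low objective must reproduce it. With one hidden layer, this requires neurons near almost every hyperplane that crosses the domain. Those neurons then span almost all of the posterior fluctuations. A deep network can instead store the noise in a table that its Jacobian does not resolve.

For regression with a Matérn-type prior, the exact RKHS norm and inputs that fill the domain, our contributions are:

1. A bound on the distance between FSP-Laplace and the GP posterior in terms of the excess objective. It is uniform over one-hidden-layer networks with a rectifier of high enough order, and it assumes nothing about the regression function (Theorem 1).
2. Asymptotically valid intervals for approximate minimizers on well-specified data, at nearly the smallest possible width (Corollary 1).
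3. Counterexamples for three hidden layers and for all minimizers of certain deep architectures (Theorem 2).

## 2 Preliminaries: FSP-Laplace as a projection

Let $\mathbb X\subset\mathbb R^d$ be a convex body. The prior is $\mathcal{GP}(0,\Sigma)$, where $\Sigma$ is a Matérn-type kernel of smoothness $\nu>0$. Its RKHS $\mathbb H$ is the Sobolev space of order $s=\nu+d/2$. We observe labels $y\in\mathbb R^n$ at inputs $x_1,\dots,x_n$ and use a Gaussian likelihood with unit variance. With $Ef=(f(x_i))_{i\le n}$, the objective of [3] is
$$R(f)=\tfrac12|y-Ef|^2+\tfrac12\|f\|_{\mathbb H}^2 .$$
Its Hessian defines the inner product $\langle f,g\rangle_*=\langle f,g\rangle_{\mathbb H}+Ef\cdot Eg$. Its minimizer is the GP posterior mean $\bar f$, which satisfies $\langle\bar f,g\rangle_*=y\cdot Eg$ for all $g\in\mathbb H$. The *gap* of a network $f_w$ is
$$\Gamma(w)=R(f_w)-R(\bar f)=\tfrac12\|f_w-\bar f\|_*^2, \tag{2.1}$$
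and is infinite if $f_w\notin\mathbb H$. The reference value $R(\bar f)=\frac12y^\top(\Sigma(X,X)+I)^{-1}y$ takes one linear solve to compute.

**The two posteriors.** The GP posterior $\Pi$ is the law of $\bar f+\sum_j\xi_je_j$, where the $\xi_j$ are independent standard normals and $(e_j)$ is a $*$-orthonormal basis of $\mathbb H$.

Let $T_w$ be the span of the functions $\partial f_w/\partial w_i$. The FSP-Laplace precision matrix is their Gram matrix in $\langle\cdot,\cdot\rangle_*$. Hence the linearized predictive distribution $Q_w$ is the law of $f_w+\sum_j\xi_je_j$, where $(e_j)$ is now a $*$-orthonormal basis of $T_w$. Directions outside $\mathbb H$ have infinite precision, so we intersect $T_w$ with $\mathbb H$ when necessary.

Write $v(x)$ and $v_w(x)$ for the pointwise variances of $\Pi$ and $Q_w$, and $W_2$ for the Wasserstein distance over $L^2(\mathbb X)$. Extending a basis of $T_w$ to one of $\mathbb H$ shows that $v_w\le v$ and
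$$W_2^2(Q_w,\Pi)\le\|f_w-\bar f\|_{L^2}^2+\int_{\mathbb X}(v-v_w). \tag{2.2}$$

**Scales.** The posterior resolves the length $h=n^{-1/(2s)}$ and has effective dimension $D=h^{-d}$. Its variance is $v(x)\asymp D/n$ (Lemma A.1). We measure errors relative to the total variance $\int v$, and training accuracy by the *relative gap*
$$\eta(w)=\frac{1+\Gamma(w)}{D}.$$

## 3 Certifying the posterior by the training objective

### 3.1 One hidden layer

**Label noise as a probe.** Suppose first that a feature space $T$ is fixed before the labels are seen, and that the noise is independent with unit variance. If $v_T$ denotes the resulting variance, then
$$\mathbb E\min_{f\in T}\|f-\bar f\|_*^2\ \ge\ \sum_{i=1}^n\big(v(x_i)-v_T(x_i)\big). \tag{3.1}$$
Indeed, $\bar f=\sum_iy_ik_i$, where $k_i$ is the $*$-representer of evaluation at $x_i$, and the squared $*$-distance from $k_i$ to $T$ is $v(x_i)-v_T(x_i)$. The noise thus acts as a single random probe for the missing variance. The question is whether features chosen *after* seeing this probe can overfit it.

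We consider networks of arbitrary width $m$,
$$f_w(x)=a_0+\sum_{i=1}^ma_i\,\sigma(\omega_i\cdot x-b_i).$$
The activation has an *order* $k$ (Assumption A.3). For example, tanh has order $0$, and the $k$-th powers of ReLU, softplus, GELU and SiLU have order $k$.

Let $P_w$ be the $L^2$-projection onto the span of the constants and the neurons. Let $\widetilde Q_w$ be the law of $f_w+P_w(F-\bar f)$ for $F\sim\Pi$. It arises from a Gaussian distribution on the output weights, centered at their trained values.

**Theorem 1.** *Let Assumptions A.1–A.3 hold: a Matérn-type prior, inputs that fill $\mathbb X$, independent labels with bounded densities, and an activation of order $k$. There are constants $c,C>0$ and, for each $n\ge C$, a function $Z$ of the labels with $\mathbb EZ\le C$, such that the following holds simultaneously for all widths and all weights with*
$$\eta(w)\le\log^{-C}(n+\|w\|_1). \tag{3.2}$$

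*(a) The trained features can represent the posterior:*
$$W_2^2(\widetilde Q_w,\Pi)\le Z\,\eta(w)^c\int_{\mathbb X} v .$$

*(b) If $k\ge s$, then FSP-Laplace recovers it:*
$$W_2^2(Q_w,\Pi)\le\|f_w-\bar f\|_{L^2}^2+\int_{\mathbb X}(v-v_w)\le Z\,\eta(w)^c\int_{\mathbb X} v .$$

The weights need not be stationary or close to an initialization, and the means of the labels are arbitrary. The proof uses only that $T_w$ contains the constants and the neurons, so (b) also holds for last-layer FSP-Laplace. All proofs are in Appendix A.2.

**Sharpness.** For polynomially bounded weights, condition (3.2) is optimal up to the logarithmic factor. If the labels are standard Gaussian noise, the zero network has $\mathbb E\Gamma=\frac12\sum_iv(x_i)\asymp D$, and its Jacobian spans only the constants. Noise is also necessary, since for $y=0$ the same network has gap zero.

### 3.2 Consequences for trained networks

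We call the data *well specified* if $y_i=f_0(x_i)+\xi_i$ with independent standard normal noise, where $f_0$ is either a fixed element of $\mathbb H$ or a draw from the prior.

**Corollary 1.** *Let Assumptions A.1–A.3 hold with $k\ge s$, and let the data be well specified. There are constants $B_0,C_0$ with the following property. Fix $B\ge B_0$ and let the width satisfy $m\ge D\log^{C_0}n$. Let $\hat w$ be any estimator in $\{\|w\|_1\le n^B\}$ whose objective is within $D\log^{-C_0}n$ of the infimum over this set. Then*
$$W_2^2(Q_{\hat w},\Pi)\Big/\!\int_{\mathbb X} v\ \longrightarrow\ 0\quad\text{in probability.}$$
*Moreover, for $z>0$ and an independent uniform test input $x$,*
$$\liminf_{n\to\infty}\ \mathrm P\Big(|f_0(x)-f_{\hat w}(x)|\le z\sqrt{v_{\hat w}(x)}\Big)\ \ge\ \mathrm P\big(|\mathcal N(0,1)|\le z\big).$$
*If $f_0$ is drawn from the prior, the limit exists and equality holds.*

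The width is optimal up to logarithms. For every architecture, Lemma A.1 gives
$$\int_{\mathbb X} v_w\le C\,\frac{\dim T_w}{D}\int_{\mathbb X} v, \tag{3.3}$$
so a network with $o(D)$ parameters captures a vanishing fraction of the variance.

## 4 The effect of depth

Theorem 1(b) is false for deep networks, even with the same prior, data and activation.

**Theorem 2.** *Let Assumptions A.1 and A.2 hold with well-specified data. Let $d\ge2$ and $\sigma(t)=t_+^k$ with $k\ge\max\{s,d\}$. There are $c,B>0$ such that the following holds with probability tending to one.*

*(a) Every fully connected architecture with three hidden layers, each of width at least $D$, has weights with*
$$\|w\|_1\le n^B,\qquad\eta(w)\le n^{-c},\qquad\int v_w\le n^{-c}\int v .$$

*(b) There is a fully connected architecture of constant width and depth $o(D)$, chosen independently of the data, such that*
$$\inf_{\|w\|_1\le n^B}\eta(w)\le n^{-c},\qquad\int v_w\le n^{-c}\int v\quad\text{for all }w .$$

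By (2.1) and Lemma A.1, $\|f_w-\bar f\|^2_{L^2}\le C\eta(w)\int v$. The networks in (a) and all minimizers in (b) therefore predict as well as the GP. Yet when $f_0$ is drawn from the prior, their intervals have conditional coverage at most $z\sqrt{v_w(x)/v(x)}$, whose average over $x$ tends to zero.

## 5 Related work

**Laplace approximations in neural networks.** The projection view in Section 2 is due to Cinquin et al. [3]. Da Costa et al. [4] examine in what sense restricted objectives define modes. Recent analyses of linearized Laplace compare sub-network or last-layer variances with the full linearization [5, 6], or establish large-width limits of the covariance [7]. Thakur et al. [8] show that trained last-layer features can miss uncertainty where data are scarce, a regime that we exclude. We know of no earlier result that bounds the error of a Laplace covariance by the training objective, uniformly over learned features.

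**Sparse Gaussian processes.** For a fixed feature space, FSP-Laplace is a subset-of-regressors approximation, and such approximations are known to lose variance [9]. The variational objective of Titsias [10] penalizes this loss through an explicit trace term. Convergence and coverage guarantees are known for suitably designed inducing variables [11, 12]. Inequality (3.1) is an instance of Hutchinson's trace estimator [13]. Theorem 1 shows that shallow networks need no trace term, even when their features are chosen adversarially after seeing the labels.

**Ridge functions and memorization.** Lemma A.2 adapts the approximation theorems of Petrushev [14] and Liu, Mao and Xu [15] to smoothed neurons and to the posterior norm. Its proof uses classical Sobolev estimates for the Radon transform [16]. Our test functions are windowed versions of ridgelets [17]. The new step is the converse: fitting noise forces the hyperplanes to be nearly well distributed, as those theorems require. Theorem 2(b) uses the known technique of bit extraction [18, 19].

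## 6 Conclusion

For shallow networks with rectifiers of sufficiently high order, the FSP-Laplace objective controls the covariance as well as the mean. Any optimizer that achieves a small enough gap with polynomially bounded weights delivers the GP posterior. With three hidden layers this implication is false.

Our results concern the exact RKHS norm, a Gaussian likelihood and fixed input dimension. They say nothing about context-point approximations or about regions without data, and the exponents are not optimized. We do not know whether Theorem 1(b) holds for tanh, or for two hidden layers.

# Appendix

## A Theory

### A.1 Assumptions and their applicability

**Assumption A.1.** $\mathbb X$ is a compact convex subset of the closed unit ball with nonempty interior. The kernel is $\Sigma(x,x')=\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi$ with $S(\xi)\asymp(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$.

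This covers all Matérn kernels. Each $g\in\mathbb H$ has a minimum-norm extension $\tilde g$ to the RKHS on $\mathbb R^d$, whose norm is equivalent to that of $H^s(\mathbb R^d)$. It satisfies $\langle g,\psi|_{\mathbb X}\rangle_{\mathbb H}=\langle\tilde g,\psi\rangle$ for every $\psi$ in that space.

We also use three standard facts about Lipschitz domains. There is an extension operator that is bounded on both $L^2$ and $H^s$. The $j$-th singular value of $H^s(\mathbb X)\hookrightarrow L^2(\mathbb X)$ is at most $Cj^{-s/d}$. Finally,
$$\|g\|_\infty\le C\|g\|_{L^2}^{\nu/s}\,\|g\|_{\mathbb H}^{d/(2s)} . \tag{A.1}$$

**Assumption A.2.** (i) There are fixed constants $\delta\in(0,1]$ and $c,C>0$ such that, for all $g\in\mathbb H$,
$$cn\|g\|_{L^2}^2-n^{-\delta}\|g\|_{\mathbb H}^2\le|Eg|^2\le Cn\|g\|_{L^2}^2+n^{-\delta}\|g\|_{\mathbb H}^2 .$$
(ii) The labels are independent, and their densities are bounded by a fixed constant. If $f_0$ is random, this is required conditionally on $f_0$.

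For i.i.d. inputs with a density bounded above and below on $\mathbb X$, part (i) holds with probability tending to one whenever $\delta<2\nu/d$. To see this, put $t=n^{-1-\delta}$. By (A.1), $g(x)^2\le Ct^{-d/(2s)}(\|g\|_{L^2}^2+t\|g\|_{\mathbb H}^2)$, and $t^{-d/(2s)}=o(n/\log n)$. The operator Bernstein inequality then gives (i), as in [20].

**Assumption A.3.** The activation has *order $k$* in one of the following two senses.

1. $\sigma(t)=t_+^k$ for an integer $k\ge1$.
2. $\sigma$ is bounded on $(-\infty,0]$ and extends holomorphically to a strip around $\mathbb R$. For an integer $k\ge0$ it satisfies $|\sigma^{(k+1)}(z)|\le Ce^{-c|z|}$ on the strip, and $\int_{\mathbb R}\sigma^{(k+1)}\ne0$.

In the second case, with the convention $t_+^0=1_{t>0}$,
$$\sigma(z)=\sigma(-\infty)+\frac1{k!}\int(z-t)_+^k\,\sigma^{(k+1)}(t)\,dt\qquad(z\in\mathbb R). \tag{A.2}$$
This is because $\sigma$ and the integral term differ by a polynomial that is bounded at $-\infty$.

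### A.2 Proofs

Constants depend only on the objects in the assumptions, and on $\|f_0\|_{\mathbb H}$ where a fixed $f_0$ appears. We take $n$ large. Let $\iota\colon(\mathbb H,\|\cdot\|_*)\to L^2(\mathbb X)$ be the inclusion.

**Lemma A.1.** *We have $\|g\|_*^2\asymp\|g\|_{\mathbb H}^2+n\|g\|_{L^2}^2$, and $v(x)\asymp D/n$ uniformly in $x$. If $K$ is $\iota$ composed on either side with an orthogonal projection, then*
$$\|K\|_{\rm HS}^2\le C\,\frac{\operatorname{rank}K}{n},\qquad\|K\|_{\rm HS}^2\le C\,\big(n\|K\|^2\big)^{\nu/s}\,\frac Dn .$$

*Proof.* The norm equivalence follows from Assumption A.2(i). We have $v(x)=\sup\{g(x)^2:\|g\|_*\le1\}$ and $D/n=n^{-\nu/s}$, so (A.1) gives the upper bound on $v$. A smooth bump of height one and width $h$ at $x$ has squared $*$-norm at most $C(h^{d-2s}+nh^d)\le Cn/D$. This gives the lower bound.

The first bound on $K$ follows from $\|\iota\|^2\le C/n$. The second follows from $\sum_j\min(\|K\|^2,Cj^{-2s/d})\le C\|K\|^{2\nu/s}$. ∎

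In particular, if $g\in H^s(\mathbb R^d)$ has no frequencies below $1/h$, then $\|g\|_*\le C\|g\|_{H^s}$.

**Notation.** Put $M=2(d+2)+2s(d+5)$ and $\gamma=\delta/(2M)$. In Lemmas A.2–A.4 we fix
$$n^{-\gamma}\le\varepsilon\le1/\log n,\qquad\rho=\varepsilon h. \tag{A.3}$$
A quantity is *negligible* if it is at most $n^Ce^{-c/\varepsilon^2}$. Such a quantity is eventually smaller than any fixed power of $1/n$.

For $\theta=(\omega,b)\in S^{d-1}\times\mathbb R$, let $\phi_\theta(x)=(\omega\cdot x-b)_+^k$. Put $\Theta=S^{d-1}\times[-2,2]$ and $r=k+(d+1)/2$.

A *smeared unit at $\theta$* is a function $\int\phi_{(\omega,b+t)}\,\mu(dt)$, where $\mu$ is a signed measure of mass one and total variation at most $C$, and $\int_{|t|>\varepsilon\rho}(1+|t|)^k\,|\mu|(dt)$ is negligible. The function $\phi_\theta$ itself is an example.

A neuron with $\omega_i\ne0$ has *position* $(\omega_i,b_i)/|\omega_i|$. We call it *sharp* if $\sigma(t)=t_+^k$ or $|\omega_i|\ge\varepsilon^{-3}/\rho$. By (A.2), a sharp neuron equals a constant plus a fixed nonzero multiple of $|\omega_i|^k$ times a smeared unit at its position.

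**Lemma A.2.** *Let $\Phi_\theta$, $\theta\in\mathcal A$, be smeared units at the points of a finite $3\rho$-dense set $\mathcal A\subset\Theta$. Let $g\in H^r(\mathbb R^d)$.*

*(i) The $L^2(\mathbb X)$-distance from $g$ to their span is at most $C\rho^r\|g\|_{H^r}$.*

*(ii) If $k\ge s$, there are coefficients with $\|g-\sum a_\theta\Phi_\theta\|_*\le C\rho^{r-s}\|g\|_{H^r}$ and $\sum|a_\theta|\le C\|g\|_{H^r}$.*

*Proof.* After discarding points, we may take $\mathcal A$ to be $\rho$-separated and $4\rho$-dense. Let $t=0$ for (i) and $t=s$ for (ii), and put $q=r-t\ge(d+1)/2$. Let $u$ be a continuous linear functional on $H^t(\mathbb X)$, viewed as an element of $H^{-t}(\mathbb R^d)$ supported in $\mathbb X$. We claim that
$$\|u\|_{H^{-r}}\le C\rho^{q}\|u\|_{H^{-t}}+C\max_{\theta\in\mathcal A}|u(\Phi_\theta)| . \tag{A.4}$$

Let $\chi(z)$ be $z_+^k$ times a smooth compactly supported cutoff equal to one on $[-4,4]$. Then $|\hat\chi(\zeta)|\le C(1+|\zeta|)^{-k-1}$. On $S^{d-1}\times\mathbb R$ define $G(\omega,b)=u\big(x\mapsto\chi(\omega\cdot x-b)\big)$. This function is continuous, and it equals $u(\phi_{(\omega,b)})$ for $|b|<3$.

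*Upper bound on $G$.* The Fourier transform of $G$ in $b$ is $\hat\chi(-\zeta)\hat u(\zeta\omega)$. A derivative of order $j$ in $(\omega,b)$ replaces $\hat u(\zeta\omega)$ by terms $\zeta^i\,\widehat{x^\alpha u}(\zeta\omega)$ with $i,|\alpha|\le j$. Apply Plancherel, using polar coordinates for $|\zeta|\ge1$ and the compact support of $u$ for $|\zeta|\le1$. For integers $j\ge0$ this gives
$$\|G\|_{H^j}\le C\|u\|_{H^{j-r}} . \tag{A.5}$$
Multiplying $u$ by a fixed cutoff equal to one near $\mathbb X$ extends the map $u\mapsto G$ to all of $H^{j-r}(\mathbb R^d)$. Interpolation then gives (A.5) for all real $j\ge0$.

*Lower bound on $G$.* Let $u_\omega$ be the image of $u$ under $x\mapsto\omega\cdot x$. It is supported in $[-1,1]$, its Fourier transform is $\hat u(\zeta\omega)$, and $\partial_b^{k+1}G(\omega,\cdot)=\pm k!\,u_\omega$ on $(-2,2)$. Polar coordinates give
$$\|u\|_{H^{-r}}^2\le C\int_{S^{d-1}}\|u_\omega\|^2_{H^{-k-1}(\mathbb R)}\,d\omega\le C\|G\|_{L^2(\Theta)}^2 .$$

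*Sampling.* For $q>d/2$ and a $C\rho$-dense finite subset $\mathcal A$ of a bounded $d$-dimensional Lipschitz domain, [21, Theorem 4.1] gives, for small $\rho$,
$$\|G\|_{L^2}\le C\rho^q\|G\|_{H^q}+C\Big(\rho^d\sum_{\theta\in\mathcal A}G(\theta)^2\Big)^{1/2}.$$
We apply this on $\Theta$, in finitely many charts.

To replace $G(\theta)$ by $u(\Phi_\theta)$, let $o_\theta$ be the oscillation of $G$ within distance $\varepsilon\rho$ of $\theta$. Then $|G(\theta)-u(\Phi_\theta)|$ is at most $Co_\theta$ plus a negligible multiple of $\|u\|_{H^{-t}}$. Rescale the embedding $H^q\subset C^{1/4}$ to the disjoint balls of radius $\rho/2$ around the points of $\mathcal A$, and sum the squares. This yields
$$\Big(\rho^d\sum_\theta o_\theta^2\Big)^{1/2}\le C\varepsilon^{1/4}\big(\|G\|_{L^2}+\rho^q\|G\|_{H^q}\big).$$
Together with (A.5), these estimates give (A.4) with an extra term $C\varepsilon^{1/4}\|u\|_{H^{-r}}$ on the right. We absorb this term into the left side.

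*Duality.* For (i), apply (A.4) to all $u\in L^2(\mathbb X)$ orthogonal to the span.

For (ii), let $\|u\|_*'$ be the dual norm of $\|\cdot\|_*$. Splitting a test function at frequency $1/h$ gives $\|u\|_{H^{-s}}\le C\|u\|_*'+Ch^{s-r}\|u\|_{H^{-r}}$. Insert this into (A.4) and absorb $C\varepsilon^{r-s}\|u\|_{H^{-r}}$. We obtain
$$|u(g)|\le C\|g\|_{H^r}\big(\rho^{r-s}\|u\|_*'+\max_\theta|u(\Phi_\theta)|\big).$$
The right side is the support function of the sum of a closed $*$-ball and a multiple of the convex hull of the $\pm\Phi_\theta$. By Hahn–Banach, $g$ belongs to this closed convex set. ∎

For a finite-dimensional space $V$, write $P_V$ for the $L^2$-projection onto it. If $V\subset\mathbb H$, write $P_V^*$ for the $*$-projection. Set
$$K_V=(I-P_V)\,\iota,\qquad K_V'=\iota\,(I-P_V^*).$$

**Lemma A.3.** *If $V$ contains units as in Lemma A.2, then $\|K_V\|_{\rm HS}^2\le C\varepsilon^{\nu/(2s)}D/n$. If also $k\ge s$ and $V\subset\mathbb H$, the same bound holds for $K_V'$.*

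*Proof.* By Lemma A.1, it suffices to bound the squared operator norms by $C\varepsilon^{1/2}/n$. Let $\|g\|_*\le1$ and $L=\varepsilon^{-1/2}/h$.

For $K_V$, extend $g$ boundedly in $L^2$ and $H^s$, and split the extension at frequency $L$. The high part has $L^2$-norm at most $CL^{-s}$. The low part has $H^r$-norm at most $CL^rn^{-1/2}$. Lemma A.2(i) gives
$$n\|K_Vg\|^2\le C(\varepsilon^s+\varepsilon^r)\le C\varepsilon^{1/2}.$$

For $K_V'$, let $g$ be $*$-orthogonal to $V$, and let $g_L$ be the part of $\tilde g$ with frequencies at most $L$. Then $\langle g,g_L\rangle_{\mathbb H}\ge0$ and $\|g_L\|_{H^r}\le CL^{r-s}$. Since $r-s\ge1$, Lemma A.2(ii) gives
$$Eg\cdot Eg_L\le\langle g,g_L\rangle_*\le C(\rho L)^{r-s}\le C\varepsilon^{1/2}.$$
By Assumption A.2(i),
$$|Eg|^2\le2\,Eg\cdot Eg_L+|E(g-g_L)|^2\le C\varepsilon^{1/2}+CnL^{-2s}+n^{-\delta}\le C\varepsilon^{1/2}.$$
The same assumption now gives $n\|g\|_{L^2}^2\le C\varepsilon^{1/2}$. ∎

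**Detecting missing neurons.** We measure the distance between positions by $\min_\pm|\theta\mp\theta'|$, since $\theta$ and $-\theta$ define the same hyperplane. Fix a maximal $\rho$-separated family $\theta_j=(\omega_j,b_j)$ in $\Theta$ for this distance. It has at most $C\rho^{-d}$ members. Put
$$\tau=\varepsilon^{d+2},\qquad\kappa_1=\varepsilon\rho,\qquad\kappa_2=\varepsilon\tau,\qquad\lambda=\frac1{\kappa_1\kappa_2}=\frac{\varepsilon^{-d-5}}h .$$
By (A.3), $\rho\le\tau$ and $n\lambda^{-2s}\ge n^{-\delta/2}$.

Call $j$ *empty* for a network if no sharp neuron has its position within $2\rho$ of $\theta_j$. Call $j$ *interior* if the hyperplane $\omega_j\cdot x=b_j$ contains the center $z_j$ of a ball of radius $\tau$ inside $\mathbb X$.

For interior $j$, write $x=z_j+t\omega_j+x'$ with $x'\perp\omega_j$, and define
$$U_j(x)\propto\exp\Big(-\frac{t^2}{2\kappa_1^2}-\frac{|x'|^2}{2\kappa_2^2}\Big)\cos(\lambda t),\qquad\|U_j\|_{L^2(\mathbb R^d)}=1,\qquad u_j(g)=\int_{\mathbb X}U_j\,g .$$
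These functionals depend on neither the labels nor the network.

**Lemma A.4.** *The following statements hold for interior indices.*

*(i) $\sum_ju_j(g)^2\le C\lambda^{-2s}\|g\|_{\mathbb H}^2$ for all $g\in\mathbb H$.*

*(ii) If $j$ is empty for $f_w$, then $|u_j(f_w)|/(1+\|w\|_1)^{k+1}$ is negligible.*

*(iii) $\mathrm P\big(|u_j(\bar f)|\le\tau\sqrt n\,\lambda^{-2s}\big)\le C\tau$.*

*Proof.* We start with a geometric observation. Let $\theta=(\omega,b)$ have distance at least $\rho$ from $\theta_j$, and let $\varphi$ be the angle between the lines $\mathbb R\omega$ and $\mathbb R\omega_j$. If $\varphi<\rho/8$, then for one choice of sign $|\omega\mp\omega_j|<\rho/8$ and $|b\mp b_j|\ge7\rho/8$. Consequently,
$$|(\omega\cdot x-b)\mp(\omega_j\cdot x-b_j)|\ge\rho/2\quad\text{on }\mathbb X . \tag{A.6}$$

(i) Up to a negligible $L^2$-error, $U_j$ is supported in the slab $\{|t|\le\rho/8,\ |x'|\le\tau/2\}\subset\mathbb X$. Its Fourier transform consists of two Gaussians centered at $\pm\lambda\omega_j$. Their width is $\kappa_2\lambda$ along $\omega_j$ and $\varepsilon\rho\lambda$ across it. Up to a negligible error, $\hat U_j$ is therefore supported where $|\xi|\ge\lambda/2$ and the angle to $\mathbb R\omega_j$ is at most $\rho/32$.

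For two distinct indices, either these frequency regions are disjoint or, by (A.6), the slabs are. The Gram matrix of the $U_j$ thus has negligible off-diagonal entries and norm at most $2$.

Up to a negligible multiple of $\|g\|_{\mathbb H}$, $u_j(g)$ is the inner product of $U_j$ with the part of $\tilde g$ above frequency $\lambda/2$. That part has $L^2$-norm at most $C\lambda^{-s}\|g\|_{\mathbb H}$, which proves (i).

(ii) Suppose $|g(x)|\le C(1+|x|)^k$. Extending the integral $u_j(g)$ to $\mathbb R^d$ changes it negligibly. The extended integral is a bounded multiple of $\operatorname{Re}\mathbb E[e^{i\lambda\omega_j\cdot\zeta}g(z_j+\zeta)]$, where $\zeta$ is a centered Gaussian vector with standard deviation $\kappa_1$ along $\omega_j$ and $\kappa_2$ across it. If $g$ is a polynomial, this expectation is negligible, because $\lambda\kappa_1\ge1/\varepsilon$.

Next take $g=\phi_\theta/(1+|b|)^k$, with $\theta$ at distance at least $\rho$ from $\theta_j$. There are two cases.

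- If $\varphi\ge\rho/8$, condition on $\omega\cdot\zeta$, which determines $g(z_j+\zeta)$. The conditional variance of $\omega_j\cdot\zeta$ is $(\kappa_1^{-2}+\kappa_2^{-2}\cot^2\varphi)^{-1}\ge(65\varepsilon^2\lambda^2)^{-1}$. Its conditional characteristic function at $\lambda$ is therefore negligible.
- If $\varphi<\rho/8$, then $|\omega\cdot z_j-b|\ge\rho/2$ by (A.6), while $\omega\cdot\zeta$ has standard deviation at most $2\varepsilon\rho$. So $g(z_j+\zeta)$ agrees with a fixed polynomial outside an event of negligible probability. Cauchy–Schwarz bounds the contribution of that event.

In both cases $u_j(g)$ is negligible. Averaging over the smearing measure covers all sharp neurons, since their positions have distance at least $2\rho$ from $\theta_j$.

Any remaining neuron is constant, or is holomorphic with $|\omega_i|<\varepsilon^{-3}/\rho$. In the latter case, shift the integration in $t$ to the line $\operatorname{Im}t=c\varepsilon^3\rho$. The argument of $\sigma$ stays in its strip, where $|\sigma(z)|\le C(1+|z|)^k$. The modulus of the Gaussian changes by a bounded factor, and $|e^{i\lambda t}|=\exp(-c\varepsilon^{-d-1})$ is negligible.

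Thus neuron $i$ contributes a negligible multiple of $|a_i|(1+|\omega_i|+|b_i|)^k$. Summing over $i$ proves (ii).

(iii) Let $g_j$ be the $*$-representer of $u_j$, so that $u_j(\bar f)=y\cdot Eg_j$. Since $u_j(U_j)\ge1/2$ and $\|U_j\|_*\le C\lambda^s$, we have $\|g_j\|_*\ge c\lambda^{-s}$. Also
$$\|g_j\|_{L^2}\ge u_j(g_j)=\|g_j\|_*^2\ge c\lambda^{-s}\|g_j\|_* .$$
Assumption A.2(i) now gives
$$|Eg_j|^2\ge(cn\lambda^{-2s}-n^{-\delta})\|g_j\|_*^2\ge cn\lambda^{-4s}.$$
If independent variables have densities bounded by $C$, then a linear combination of them with a unit coefficient vector has density bounded by $\sqrt2\,C$ [22, Theorem 1.2]. This proves (iii). ∎

**Proof of Theorem 1.** Call an interior index *quiet* if the event in Lemma A.4(iii) occurs, and let $N_\varepsilon$ be the number of quiet indices. Then $\mathbb EN_\varepsilon\le C\tau\rho^{-d}=C\varepsilon^2D$. Define
$$Z_0=1+\sum_\varepsilon\frac{N_\varepsilon}{\varepsilon D},$$
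where the sum runs over the powers of two that satisfy (A.3). Then $\mathbb EZ_0\le C$. The rest of the proof is deterministic.

Let $w$ satisfy (3.2) with exponent at least $2/\gamma$, and write $\eta=\eta(w)\ge1/n$. Choose the power of two $\varepsilon\in[\eta^\gamma,2\eta^\gamma)$. It satisfies (A.3), and also $\varepsilon\le1/\log(n+\|w\|_1)$. Let $J$ be the number of empty indices whose hyperplane meets $\mathbb X$. We count them in three groups.

*Indices that are not interior.* Fix a ball $B(x_0,r_0)\subset\mathbb X$. By convexity, every point of $x_0+(1-\tau/r_0)(\mathbb X-x_0)$ is the center of a $\tau$-ball inside $\mathbb X$. A hyperplane that meets $\mathbb X$ and misses this smaller body has $b$ within $C\tau$ of $\max_{\mathbb X}\omega\cdot x$ or $\min_{\mathbb X}\omega\cdot x$. Both are Lipschitz functions of $\omega$. Since $\rho\le\tau$, there are at most $C\tau\rho^{-d}=C\varepsilon^2D$ such indices.

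*Quiet indices.* There are at most $Z_0\varepsilon D$ of these.

*The remaining empty indices.* Lemma A.4(ii) and the bound on $\varepsilon$ give $|u_j(f_w)|\le\frac12\tau\sqrt n\lambda^{-2s}$. As $j$ is not quiet, $|u_j(\bar f-f_w)|\ge\frac12\tau\sqrt n\lambda^{-2s}$. By Lemma A.4(i) and (2.1), the number of these indices is at most
$$\frac{C\lambda^{-2s}\,\Gamma(w)}{\tau^2n\lambda^{-4s}}=C\varepsilon^{-M}\Gamma(w)\le C\eta^{1/2}D .$$
Altogether,
$$1+J\le CD\big(Z_0\varepsilon+\eta^{1/2}\big). \tag{A.7}$$

For part (a), let $T$ be the span of the constants and the neurons. For part (b), let $T=T_w$. Enlarge $T$ to a space $V$ by adding the polynomials of degree at most $k$ and the $J$ functions $\phi_{\theta_j}$ just counted.

If a hyperplane misses $\mathbb X$, then its unit is a polynomial on $\mathbb X$ and lies in $V$. Also, $\phi_\theta+(-1)^k\phi_{-\theta}$ is a polynomial. So whenever $V$ contains a smeared unit at $\theta$, it contains one at $-\theta$. It follows that $V$ contains smeared units at a $3\rho$-dense subset of $\Theta$.

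Since $\dim V-\dim T\le C+J$, Lemmas A.1 and A.3 and (A.7) give
$$\|K_T\|_{\rm HS}^2=\|K_V\|_{\rm HS}^2+\|(P_V-P_T)\iota\|_{\rm HS}^2\le C\big(\varepsilon^{\nu/(2s)}+Z_0\varepsilon+\eta^{1/2}\big)\frac Dn\le CZ_0\,\eta^{c}\,\frac Dn ,$$
with $c=\gamma\nu/(2s)$. For $k\ge s$, the same argument bounds $\|K_T'\|^2_{\rm HS}$.

In (a), $\|K_T\|_{\rm HS}^2=\mathbb E\|(I-P_w)(F-\bar f)\|_{L^2}^2$ for $F\sim\Pi$, and we couple the two laws through $F$. In (b), $\|K_T'\|_{\rm HS}^2=\int(v-v_w)$, and we use (2.2). In both cases the means contribute $\|f_w-\bar f\|_{L^2}^2\le C\eta D/n$. Since $\int v\asymp D/n$, the theorem follows with $Z=CZ_0$. ∎

For the remaining results, let $\bar f_L$ be the part of the minimum-norm extension of $\bar f$ with frequencies at most $L$.

**Lemma A.5.** *For well-specified data and $L\ge1/h$,*
$$\mathbb E\|\bar f\|_{\mathbb H}^2\le CD,\qquad\mathbb E\|\bar f-\bar f_L\|_*^2\le C+CD(hL)^{-2\nu}.$$

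*Proof.* With $A=\Sigma(X,X)$, we have $\bar f=\sum_i\alpha_i\Sigma(\cdot,x_i)$ for $\alpha=(I+A)^{-1}y$. For fixed $f_0$, the contribution of $Ef_0$ has $\mathbb H$-norm at most $\|f_0\|_{\mathbb H}$, so it adds only a constant to both bounds.

The rest of $\alpha$ is centered, with covariance at most $(I+A)^{-1}\preceq I$. When $f_0$ is drawn from the prior, this is true of all of $\alpha$. The corresponding function has expected squared $\mathbb H$-norm at most $\operatorname{tr}A(I+A)^{-1}=\sum_iv(x_i)\le CD$. Its part above frequency $L$ has expected squared RKHS norm at most
$$n\int_{|\xi|>L}S(\xi)\,d\xi\le CD(hL)^{-2\nu}.$$
The remark after Lemma A.1 converts this to the $*$-norm. ∎

**Proof of Corollary 1.** Take $\varepsilon=\log^{-C_1}n$ with $C_1\ge1$, and $L=\varepsilon^{-1/2}/h$. Place $O(D\varepsilon^{-d})$ neurons with $|\omega_i|=\varepsilon^{-3}/\rho$ at a $3\rho$-dense subset of $\Theta$, and set the weights of all other neurons to zero. Lemma A.2(ii), applied to $\bar f_L$, provides output weights with
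$$\Gamma(w)\le\|\bar f-\bar f_L\|_*^2+C\varepsilon^{r-s}\|\bar f\|_{\mathbb H}^2,\qquad\|w\|_1\le n^C(1+\|\bar f\|_{\mathbb H}).$$
By Lemma A.5, $\mathbb E\Gamma(w)\le C(1+D\varepsilon^\nu+D\varepsilon)$. Choose $C_1$, and then $C_0$ and $B_0$, large enough. By Markov's inequality, with probability tending to one this network is feasible and $\hat w$ satisfies (3.2). Theorem 1(b) gives the Wasserstein limit.

Since $v\asymp D/n$, the theorem also gives $v_{\hat w}(x)/v(x)\to1$ and $(f_{\hat w}(x)-\bar f(x))/\sqrt{v(x)}\to0$ in probability. If $f_0$ is drawn from the prior, then $(f_0(x)-\bar f(x))/\sqrt{v(x)}$ is standard normal, and the coverage claim follows.

For fixed $f_0$, the bias satisfies $\langle f_0-\mathbb E\bar f,g\rangle_*=\langle f_0,g\rangle_{\mathbb H}$ for all $g$. Its $*$-norm is therefore at most $\|f_0\|_{\mathbb H}$, and its squared $L^2$-norm is $O(1/n)=o(D/n)$. The variable $\bar f(x)-\mathbb E\bar f(x)$ is normal with variance $|Ek_x|^2\le\|k_x\|_*^2=v(x)$, where $k_x$ is the $*$-representer of evaluation at $x$. This proves the lower bound on coverage. ∎

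Networks satisfying (3.2) also exist for activations of order $k<s$, such as tanh, at polynomial width. An iterated antiderivative of $\sigma-\sigma(-\infty)$ has order at least $s$, so the construction above applies to it. Riemann sums then replace each of its neurons by polynomially many $\sigma$-neurons.

**Proof of Theorem 2.** We first approximate $\bar f$ by a spline with binary coefficients. We then implement this spline in two ways.

*Reduction to binary splines.* Let $N=h^{-1-1/d}$ and $L=h^{-1-1/(2d)}$, so that $N^{d-1}=Dh^{1/d}$. Let $\beta$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. For $i\in\mathbb Z^d$ put $\beta_i(x)=\prod_l\beta(Nx_l-i_l)$.

Spline quasi-interpolation [23] assigns to $g\in H^{k+1}(\mathbb R^d)$ coefficients $|c_i|\le C\|g\|_\infty$ such that
$$\Big\|g-\sum_i c_i\beta_i\Big\|_{H^t}\le CN^{t-k-1}\|g\|_{H^{k+1}}\qquad(0\le t\le k).$$
For $g=\bar f_L$, the $*$-error is at most $C(L/N)\|\bar f\|_{\mathbb H}$. By Lemma A.5, with probability tending to one this spline has relative gap at most $n^{-c}$ and coefficients bounded by $n$.

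Only indices in a box of side $O(N)$ matter on $\mathbb X$, and all sums below are restricted to that box. Round the coefficients to $O(\log n)$ binary digits, enough to change the spline by at most one in $*$-norm. The result is a combination, with coefficients $\pm2^j$, of $O(\log n)$ functions
$$\beta_I=\sum_{i\in I}\beta_i,$$
where each set $I$ lies in a single residue class of $\mathbb Z^d$ modulo $5k+1$.

Let $\pi=\sum_{|j|\le k}\beta(\cdot-j)$ and $e=\sum_{|j|\le2k}\beta(\cdot-j)$. Both take values in $[0,1]$. We have $\pi=1$ on the support of $\beta$, and $e=1$ on the support of $\pi$. The support of $e$ has length $5k+1$. With indices ranging over the class of $I$, set
$$\psi(x)=\prod_l\sum_{i_l}\beta(Nx_l-i_l),\qquad P(x)=\prod_l\sum_{i_l}\pi(Nx_l-i_l).$$
Then $0\le\psi\le P\le1$ and $P^{k-1}\psi=\psi$. Each $x$ with $P(x)>0$ determines a unique index $i(x)$ in the class. At such a point, $\psi(x)=\beta_{i(x)}(x)$ and $e(Nx_l-i_l)=1_{\{i_l=i_l(x)\}}$.

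*(a) Three hidden layers.* The first layer consists of the $O(N)$ neurons $\sigma(Nx_l-j)$. All univariate splines above are linear combinations of them.

The second layer computes $P$ and $\psi$ for every class with $O(1)$ neurons. This is possible because $d\le k$, and the $k$-th powers of affine functions that are positive on $[0,1]^d$ span all polynomials of degree at most $k$. For each $I$ and each $i'=(i_1,\dots,i_{d-1})$ in its class, this layer also contains the *mask neuron*
$$\sigma\Big(2\sum_{l<d}e(Nx_l-i_l)+2\!\!\sum_{i_d:\,(i',i_d)\notin I}\!\!e(Nx_d-i_d)-2d+1\Big).$$
Let $M_I\ge0$ be the sum of the mask neurons of $I$. Where $P>0$, we have $M_I=1_{\{i(x)\notin I\}}$. If moreover $i(x)\in I$, then all their preactivations are at most $-1$.

By a Vandermonde argument, there are constants $\gamma_0,\dots,\gamma_k$ with $\sum_j\gamma_j(P+j\psi/k)^k=P^{k-1}\psi$ as polynomials in $P$ and $\psi$. Checking the three cases $P=0$, $i(x)\notin I$ and $i(x)\in I$ gives
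$$\beta_I=\sum_{j=0}^k\gamma_j\,\sigma\big(P+j\psi/k-3M_I\big).$$
These $O(\log n)$ neurons form the third layer. All other weights are zero. The network equals the rounded spline, its weights are polynomially bounded, and it uses fewer than $D$ neurons per layer.

Consider a weight or bias entering a mask neuron of $I$. Each term in the derivative of the output contains two factors: $\sigma'(P+j\psi/k-3M_I)$, and $\sigma'$ of the mask preactivation. Since $k\ge2$, the first factor vanishes unless $P>0$ and $i(x)\in I$. In that case the second factor vanishes. So this derivative is identically zero.

Weights attached to unused neurons also have zero derivative, because $\sigma(0)=\sigma'(0)=0$. This leaves $O(N)$ weights entering the first two layers and $O(N^{d-1}\log^2n)$ later weights. Hence $\dim T_w\le CDh^{1/d}\log^2n$, and (3.3) proves (a).

*(b) Constant width.* We have $t^k=\sigma(t)+(-1)^k\sigma(-t)$, and the translates of $t^k$ span the polynomials of degree at most $k$. A layer of constant width can therefore copy a fixed number of registers and perform one affine operation, multiplication or evaluation of $\sigma$.

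For each $I$ and $i'$, list the indices $i_d$ of the class in increasing order. Let $z_1,z_2,\ldots\in\{0,1\}$ record whether $(i',i_d)\in I$, and store these bits in the single weight $\vartheta_{i'}=\sum_j2z_j3^{-j}$. Let $\chi_0$ be a fixed spline of degree $k$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. The network performs three steps.

1. It computes $\vartheta=\sum_{i'}\vartheta_{i'}\prod_{l<d}e(Nx_l-i_l)$.
2. For each successive $i_d$, it sets $z=\chi_0(\vartheta)$, adds $z\,e(Nx_d-i_d)$ to an accumulator, and replaces $\vartheta$ by $3\vartheta-2z$.
3. It multiplies the accumulator by $\psi(x)$.

Where $\psi(x)>0$, the first step selects the row containing $i(x)$, and the second returns $1_{\{i(x)\in I\}}$. Elsewhere the output is zero. So the result is $\beta_I$.

Summing over the sets $I$ gives the rounded spline with constant width, polynomially bounded weights and depth $O(N^{d-1}\log n)$. The width and depth do not depend on the data. The architecture has $O(Dh^{1/d}\log n)$ parameters, so (3.3) bounds $\int v_w$ for every choice of weights. This proves (b). ∎
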